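# When Is a Locally Optimal Appointment Schedule Nearly Optimal? A Dichotomy for Time-Dependent No-Shows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for appointment scheduling with time-dependent no-shows stop at stationary points of a nonconvex objective. We determine the show-up curves for which this is enough in long sessions, where the number $n$ of patients grows in proportion to the session length. The cost rates and a twice continuously differentiable show-up curve $q$ with values in $(0,1)$ are fixed. Service times are i.i.d. with a positive density and bounded mean residual life (for example, exponential), and one critical booking level is excluded. We prove that all stationary points are asymptotically optimal at all remaining booking levels if and only if either $q$ is nonincreasing, or $q$ is nondecreasing and $1/q$ is concave. Every other curve has, at some booking level, local minima that exceed the optimum by a fixed percentage. Even for a linear curve, the loss can be a factor of order $n$, the largest order possible. Restarts need not help. For a curve rising linearly from 0.1 to 0.9, with six bookings per mean service time, projected gradient descent with exact gradients stays 25% above the optimum from all but an exponentially small fraction of starting points.

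**Summary of Contribution:** This paper identifies when the stationarity guarantee of gradient-based appointment scheduling can be strengthened to asymptotic global optimality, and it gives lower bounds for the cases in which it cannot.

**Keywords:** appointment scheduling • no-show • decision-dependent uncertainty • local minima • multistart

## 1. Introduction

Whether a patient keeps an appointment depends on its time of day. A schedule therefore affects both when work reaches a clinic and how much work arrives. This feedback destroys the convexity of the classical appointment scheduling problem (ASP).

Homem-de-Mello, Kong, and Godoy-Barba (2022), henceforth HKG, derive an unbiased gradient estimator for this problem and use it in a projected gradient method that accepts any smooth show-up curve. Their guarantee is convergence to a stationary point. To guard against poor local minima they use random restarts, and in their experiments five starts do about as well as ten. This leaves open how good a stationary point must be, and whether restarts make up the difference.

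We answer these questions for long sessions. The answer depends on the shape of the show-up curve in an unexpected way. A curve that rises from 0.4 to 0.8 along a straight line has poor local minima at some booking level. One that rises between the same values along the hyperbola $1/(2.5-1.25s)$ has none at any noncritical level.

The analysis follows the multipliers that price an additional unit of time between consecutive patients. At a stationary point these prices change slowly from one patient to the next. For the right curves, we turn them into a lower bound that holds for every schedule. For the other curves, we find a time of day that patients cannot cross by small improving moves.

Our contributions, all under Assumption 1 below, are as follows:

- **A characterization (Theorem 8).** Stationary points are asymptotically optimal at every noncritical booking level exactly when the curve is nonincreasing, or nondecreasing with a concave reciprocal. Of the six patterns in HKG, only the constant and decreasing ones qualify.
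- **The worst-case loss (Theorem 10).** A strict local minimum can cost $\Theta(n)$ times the optimum, and no schedule is worse in order. This occurs in long sessions for HKG's increasing pattern at their own booking level.
- **Lower bounds for multistart (Theorem 11).** For the same pattern at a higher booking level, exact projected gradient steps need exponentially many uniform restarts to come within 25% of the optimum, whatever the step sizes. For steps taken in the arrival times, another curve gives a loss of order $n$.

## 2. Literature Review

When attendance does not depend on the schedule, the expected cost is convex in the appointment times (Homem-de-Mello et al. 1999, Denton and Gupta 2003). Slot models have a discrete counterpart, multimodularity, under which local search finds a global optimum (Kaandorp and Koole 2007, Zacharias and Yunes 2020).

For time-dependent attendance, LaGanga and Lawrence (2012) give a search heuristic, and Kong et al. (2020) give an iterative method for a distributionally robust model. Khalilpourazari and Hashemi Doulabi (2026) formulate an exact mixed-integer program on a time grid and solve instances with up to 14 patients. The closest work is HKG, whose model we use. They prove differentiability and exhibit nonconvexity with one and two patients. We know of no earlier bound on the quality of stationary points in this model.

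### 2.1. Large-Scale Limits

With a constant show-up probability, Armony et al. (2019) find asymptotically optimal schedules for overloaded sessions. Zhou et al. (2021) prove that equal spacing is asymptotically optimal in the classical problem by comparing it with a D/G/1 queue. We use the same fluid and steady-state approximations. Those papers construct one good schedule for a convex problem, whereas we must control every stationary point of a nonconvex one.

Two further ideas are borrowed. The averaging in Lemma 3 is the classical argument that regular arrivals minimize delay (see Hajek 1983). Comparing a configuration with its own translate, as in Section 5.3, is standard in Aubry–Mather theory (see Bangert 1988).

## 3. The Model

### 3.1. Problem Description

A single provider books $n$ patients in a session $[0,T]$ and serves those who attend in order of appointment. A patient booked at time $t$ attends, punctually, with probability $p(t)=q(t/T)$. Waiting, idle time, and overtime are charged at rates $c_w$, $c_I$, and $c_o$. We fix the *booking level* $\nu=n/T$ and let $n\to\infty$.

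**Assumption 1.** *The curve $q:[0,1]\to(0,1)$ is twice continuously differentiable, and $c_w,c_I>0$, $c_o\ge0$. All attendance indicators and service times are independent. Service times are copies of a variable $U$ with mean 1 and a positive density on $(0,\infty)$. For some constant $K$,*
$$\mathbb E(U-u)^+\le K\,\mathbb P(U>u)\qquad\text{for all }u\ge0 .$$
*None of these data depends on $n$.*

The last inequality says that the mean residual life is bounded, and it implies an exponentially decaying tail. Exponential, gamma, and phase-type distributions qualify.

### 3.2. Problem Formulation

We scale costs so that $c_w=1$. Table 1 collects the notation.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $0\le r_1\le\dots\le r_n\le T$ | Appointment times, with $r_0=0$, $r_{n+1}=T$, and $s_j=r_j/T$ |
| $x_k=r_{k+1}-r_k$ | Gaps, $k=0,\dots,n$ |
| $A_j$, $U_j$, $Y_j=A_jU_j$ | Attendance, service time, and work of patient $j$ |
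| $p_j=q(s_j)$ | Show-up probability of patient $j\le n$, equal to $\mathbb EY_j$ |
| $\beta=c_I$, $\gamma=c_I+c_o$ | Cost coefficients |
| $\phi=1/q$, $a=\min q$ | Reciprocal curve and smallest show-up probability |
| $\kappa=\int_0^1\phi(s)\,ds$ | Critical booking level |

The workload found by patient $j$ is
$$W_j=\max_{1\le i\le j}\sum_{k=i}^{j-1}(Y_k-x_k),\qquad j=1,\dots,n+1, \tag{1}$$
and $W_{n+1}$ is the overtime. Put $w_j=\mathbb EW_j$ and $B_j=r_j+W_j$. The expected idle time in gap $k$ is $\iota_0=x_0$ for $k=0$, and otherwise
$$\iota_k=x_k-p_k+w_{k+1}-w_k\in[0,x_k]. \tag{2}$$
With the convention $p_{n+1}=\gamma$, the objective of HKG becomes
$$f=\beta T-\beta\sum_{j=1}^np_j+F(\mathbf x,\mathbf p),\qquad F(\mathbf x,\mathbf p)=\sum_{j=1}^{n+1}p_jw_j. \tag{3}$$
If $\mathbf x\ge0$ and $\mathbf p$ are treated as separate variables, $F$ is convex in $\mathbf x$ and affine in each $p_j$.

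Let $f^*$ be the minimum of $f$. A schedule $\mathbf r$ is *stationary* if $\nabla f(\mathbf r)\cdot(\mathbf r'-\mathbf r)\ge0$ for all feasible $\mathbf r'$. Let $R_n^{\rm stat}$ and $R_n^{\rm loc}$ be the suprema of $f/f^*$ over stationary points and over local minima. Then $1\le R^{\rm loc}_n\le R^{\rm stat}_n$.

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ or on the schedule. Let $\bar w_j$ be given by (1) with $p_k$ in place of $Y_k$. The finishing time of this deterministic system is
$$\bar Z=\max_{1\le i\le n}\Big(r_i+\sum_{l=i}^np_l\Big)=r_n+\bar w_n+p_n .$$
We have $|W_j-\bar w_j|\le2\max_i|\sum_{k\le i}(Y_k-p_k)|$. The inequalities of Jensen, Doob, and Chernoff therefore give
$$\bar w_j\le w_j,\qquad \mathbb E\max_j(W_j-\bar w_j)^2\le Cn,\qquad \mathbb P\big(\max_j|W_j-\bar w_j|\ge\varepsilon T\big)\le Ce^{-c_\varepsilon T}. \tag{4}$$

## 4. Gradients and Cost Bounds

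### 4.1. Stationarity Conditions

Define $\pi_0=0$ and, for $1\le j\le n$,
$$\pi_j=\sum_{l=j+1}^{n+1}p_l\,\mathbb P(W_{j+1},\dots,W_l>0),\qquad D_j=\sum_{l=j}^{n+1}p_l\,\mathbb P(W_j=0;\ W_{j+1},\dots,W_l>0).$$
Let $\xi_{jl}$ be the idle time during $[r_j,r_l]$ when patient $j$ is absent, and put
$$\Phi_j=w_j-\beta+\sum_{l=j+1}^{n+1}p_l\,\mathbb E(U_j-\xi_{jl})^+. \tag{5}$$

**Lemma 1.** *The function $f$ is continuously differentiable on the closed feasible set. We have $\partial F/\partial x_k=-\pi_k$ and*
$$\frac{\partial f}{\partial r_j}=\pi_j-\pi_{j-1}+p'(r_j)\Phi_j=D_j-p_j+p'(r_j)\Phi_j. \tag{6}$$
*Deleting patient $j$ changes the cost by $-p_j\Phi_j$, and $\Phi_i=\Phi_j$ whenever $r_i=r_j$. Moreover,*
$$w_j-\beta\le\Phi_j\le\min\{w_j+C\pi_j,\ \bar Z-r_j+C\sqrt n\}. \tag{7}$$

**Proof.** When all gaps are positive, differentiation under the expectation is justified as in Theorem 1 of HKG. It gives $\partial w_l/\partial x_k=-\mathbb P(W_{k+1},\dots,W_l>0)$ for $1\le k<l$. This event is built from events of the form $\{\sum Y_i>t\}$ with $t\ge0$, and such sums have no positive atom. The derivative therefore extends continuously to $\mathbf x\ge0$.

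Changing $A_j$ from 0 to 1 raises $W_l$ by $(U_j-\xi_{jl})^+$, so $\Phi_j=\partial F/\partial p_j-\beta$. This gives the first form of (6) and the effect of a deletion. Splitting $\pi_j$ according to whether $W_j=0$ gives the second form. Deleting either of two patients booked at the same time leaves the same schedule, so their values of $\Phi$ agree.

The variable $\xi_{jl}$ is independent of $U_j$. If $A_j=1$ and $U_j>\xi_{jl}$, then $W_{j+1},\dots,W_l>0$. Hence
$$\mathbb E(U_j-\xi_{jl})^+\le\min\{1,\ (K/a)\,\mathbb P(W_{j+1},\dots,W_l>0)\}.$$
Together with (4) and $r_j+\bar w_j+\sum_{l=j}^np_l\le\bar Z$, this proves (7). □

At a stationary point, add to $\pi_k$ the multiplier of the constraint $x_k\ge0$. This gives *prices* $\lambda_0,\dots,\lambda_n$ with
$$\lambda_k\ge\pi_k,\qquad \lambda_k=\pi_k\ \text{ if }x_k>0,\qquad \lambda_j-\lambda_{j-1}=-p'(r_j)\Phi_j. \tag{8}$$
In particular, $\lambda_k\iota_k=\pi_k\iota_k$, and
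$$x_j>0\ \Rightarrow\ p'(r_j)\Phi_j\ge p_j-D_j,\qquad x_{j-1}>0\ \Rightarrow\ p'(r_j)\Phi_j\le p_j-D_j. \tag{9}$$

The next lemma shows that high prices leave little idle time.

**Lemma 2.** *For every schedule and every $\eta\in(0,1]$,*
$$\sum_k\pi_k\iota_k\le\eta\sum_k\pi_k+Cn/\eta .$$

**Proof.** Keep $\mathbf p$ fixed and set $x_k'=x_k-\iota_k+\eta\ge0$. By (2),
$$\sum_{k=i}^{j-1}(Y_k-x'_k)=\sum_{k=i}^{j-1}(Y_k-p_k-\eta)+w_j-w_i .$$
For a small constant $c$, we have $\mathbb E\exp(c\eta(Y_k-p_k-\eta))\le1$. The maximum over $i$ of the sum on the right thus exceeds $t$ with probability at most $e^{-c\eta t}$. It follows that each $w_j$ rises by at most $C/\eta$. By convexity,
$$\sum_k\pi_k(\iota_k-\eta)\le F(\mathbf x',\mathbf p)-F(\mathbf x,\mathbf p)\le Cn/\eta.\qquad\square$$

### 4.2. Bounds of Order $n$

Let $S_i$ be a random walk with steps distributed as $AU$, where $\mathbb P(A=1)=p$. Define
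$$\omega_l(x,p)=\mathbb E\max_{0\le i\le l}(S_i-ix),\qquad \omega=\lim_{l\to\infty}\omega_l,\qquad g(x,p)=p\,\omega(x,p)-\beta p .$$
Here $\omega$ is the steady-state wait under equal gaps $x$, and it is infinite for $x\le p$.

Spitzer's identity states that $\omega=\sum_{i\ge1}\mathbb E(S_i-ix)^+/i$ (see Asmussen 2003). By Chernoff's bound, this series and its first derivatives converge locally uniformly on $\{x>p\}$. Thus $\omega$ is continuously differentiable there. As a function of $x$, it is strictly convex and decreases from $\infty$ to 0. For $\lambda\ge0$, let
$$G(\lambda,p)=\inf_{x>p}\{g(x,p)+\lambda x\}.$$
This function is continuous, and $G(0,p)=-\beta p<G(\lambda,p)$ for $\lambda>0$. When $\lambda>0$, the unique minimizer $X(\lambda,p)$ solves $-g_x=\lambda$, and the envelope theorem gives
$$G_\lambda=X,\qquad G_p=g_p(X,p). \tag{10}$$

**Lemma 3.** *Suppose that $m>l$ patients are booked in an interval of length $L$, each with show-up probability at least $p$. Their expected waits sum to at least $(m-l)\,\omega_l(L/(m-l),p)$, even if all other patients are deleted.*

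**Proof.** Number these patients $1,\dots,m$. For $k>l$, the expected wait of patient $k$ is at least $\mathbb E\max_{i\le l}(S_i-(r_k-r_{k-i}))$. This expression is convex and nonincreasing in the differences $r_k-r_{k-i}$. The average of $r_k-r_{k-i}$ over $k>l$ is at most $iL/(m-l)$. Apply Jensen's inequality. □

**Lemma 4.** *Let $\mu:[0,1]\to[0,\infty)$ be continuous, and suppose that $G(\mu(s),q(s))\ge\theta$ for all $s$. Then*
$$\liminf f^*/T\ge\beta+\theta\nu-\int_0^1\mu(s)\,ds .$$

**Proof.** Divide the session into $M$ equal windows. Pass to a subsequence that attains the lower limit and on which an optimal schedule has $(d_i+o(1))T/M$ patients in window $i$. Then $\sum_id_i=M\nu$. Let $t_i$ minimize $q$ on the closure of the rescaled window $i$.

If $d_i>0$, apply Lemma 3 and let $l\to\infty$. The window contributes to $T^{-1}\sum_jp_j(w_j-\beta)$, in the lower limit, at least
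$$\frac{d_i}M\Big(g\big(1/d_i,q(t_i)\big)-\frac CM\Big)\ge\frac{d_i\theta-\mu(t_i)-Cd_i/M}{M}.$$
The last bound also holds if $d_i=0$. Sum over $i$ and let $M\to\infty$. □

### 4.3. Bounds of Order $n^2$

For $\theta>0$ and $\tau\in(0,1]$, define
$$h(s)=s+\theta\phi(s),\qquad H(y)=\max_{0\le s\le\min(y,\tau)}h(s),\qquad \zeta=H(\tau),\qquad V=\int_0^\zeta(H(y)-y)\,dy .$$
Note that $H(y)>y$ exactly when $y<\zeta$. Let $J_j=[B_j/T,(B_j+Y_j)/T)$ be the rescaled service interval of patient $j$, and let $\mathcal B=\bigcup_jJ_j$.

**Lemma 5.** *Every schedule with $r_n\le\tau T$ satisfies $f/T^2=\theta\nu-V+E_1+E_2+O(1/T)$, where*
$$E_1=\mathbb E\sum_j\int_{J_j}\big(H(y)-h(s_j)\big)\,dy\ge0,\qquad E_2=\mathbb E\int_{\mathcal B\triangle[0,\zeta]}|H(y)-y|\,dy\ge0 .$$

**Proof.** Since $Y_j$ is independent of $W_j$ and has mean $1/\phi(s_j)$,
$$\mathbb E\int_{J_j}(h(s_j)-y)\,dy=\frac\theta T-\frac{p_jw_j}{T^2}-\frac{\mathbb EY_j^2}{2T^2}.$$
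The right sides sum to $\theta\nu-f/T^2+O(1/T)$. The intervals $J_j$ are disjoint, so the left sides sum to $V-E_2-E_1$. Finally, $E_1\ge0$ because $s_j\le\min(y,\tau)$ on $J_j$. □

**Lemma 6.** *Let $\sigma:[0,b]\to[0,\tau]$ be nondecreasing, with $\sigma(y)\le y$ and $\int_0^b\phi(\sigma(y))\,dy\ge\nu$. Then some schedule with $r_n\le\tau T$ has*
$$f\le T^2\int_0^b(y-\sigma(y))\,dy+O(T^{3/2}).$$

**Proof.** Define $y_j$ by $\int_0^{y_j}\phi(\sigma(y))\,dy=(j-1)/T$, and book patient $j$ at $T\sigma(y_j)$. Then
$$p_j=T(y_{j+1}-y_j)+O\big(\sigma(y_{j+1})-\sigma(y_j)\big),$$
and the errors sum to $O(1)$. Since $r_i\le Ty_i$, we obtain $\bar w_j\le T(y_j-\sigma(y_j))+O(1)$. Multiply by $p_j$, sum, and use (4). □

**Proposition 7.** *Every schedule satisfies $cn\le f\le Cn^2$. If $\nu<\kappa$, then $f^*=\Theta(n)$. If $\nu>\kappa$, then $f^*=\Theta(n^2)$.*

**Proof.** The upper bound follows from $w_j\le n$. Fewer than $n/2$ gaps exceed $2/\nu$, so
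$$w_j\ge c_0:=a\,\mathbb E(U-2/\nu)^+>0\quad\text{for at least }n/2-1\text{ patients}. \tag{11}$$
This gives the lower bound.

If $\nu<\kappa$, choose $s_j$ with $\int_0^{s_j}\phi=\kappa(j-1)/n$. Then $x_j=(\kappa/\nu)p_j+o(1)\ge p_j+c$, so all $w_j$ are bounded.

If $\nu>\kappa$, take $\tau=1$ and $\theta$ so small that $h$ is increasing. Then $V=\theta\kappa+\theta^2\phi(1)^2/2$, so $\theta\nu-V>0$ for small $\theta$. Apply Lemma 5. □

## 5. The Quality of Stationary Points

**Theorem 8.** *Under Assumption 1, the following statements are equivalent:*

(i) *$R_n^{\rm stat}\to1$ for every booking level $\nu\ne\kappa$.*

(ii) *$R_n^{\rm loc}\to1$ for every booking level $\nu\ne\kappa$.*

(iii) *Either* (A) *$q$ is nonincreasing, or* (B) *$q$ is nondecreasing and $1/q$ is concave.*

*If* (iii) *fails, then $\liminf R_n^{\rm loc}>1$ for some $\nu\ne\kappa$.*

Clearly (i) implies (ii). Sections 5.1–5.3 show that (iii) implies (i). Section 5.4 proves the last assertion, which also shows that (ii) implies (iii).

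### 5.1. Where Long Queues Can Form

Assume (iii), fix $\nu\ne\kappa$, and take a stationary point for each $n$. It suffices to show that every subsequence has a further subsequence on which $f/f^*\to1$. We may therefore assume that
$$1+\bar w_{n+1}/T=\max(1,\bar Z/T)\to z\ge1 .$$
Define
$$\psi(s)=q(s)(z-s),\qquad \chi(s)=\phi(s)+\phi'(s)(z-s)=-\phi(s)^2\psi'(s).$$
In case (A), $\chi>0$ on $[0,1]$. In case (B), $\chi$ is nonincreasing on $[0,1]$, because $\chi'(s)=\phi''(s)(z-s)$.

**Lemma 9.** *Fix $\varepsilon>0$. Uniformly over patients with $r_j<T$ and $\bar w_j>\varepsilon T$, we have $\chi(s_j)\le o(1)$.*

**Proof.** Replace $j$ by the last patient booked at $r_j$. This does not decrease $\bar w_j$, and now $x_j>0$. By (4), $D_j\le(n+\gamma)\mathbb P(W_j=0)=o(1)$. Hence (9) gives $q'(s_j)\Phi_j/T\ge q(s_j)-o(1)$. By (7), $0<\Phi_j/T\le z-s_j+o(1)$. Thus $q'(s_j)>0$ and $q'(s_j)(z-s_j)\ge q(s_j)-o(1)$, which is the claim. □

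### 5.2. Sessions with Long Overtime

Suppose that $z>1$. We show that both error terms in Lemma 5 vanish for a suitable $\theta$.

*Step 1: Long queues form only at minimizers of $\psi$.* Assume that $s_n\to s^*$. Call $s$ *congested* if, along some subsequence, there are patients $j$ with $s_j\to s$ and $\liminf\bar w_j/T>0$. Since $\bar w_n/T\to z-s^*$, the point $s^*$ is congested, and it is the largest such point.

By (7), $\Phi_n/T\to z-s^*$. If $s^*>0$, apply the second part of (9) to the first patient $i$ booked at $r_n$. As $\Phi_i=\Phi_n$, this gives $\chi(s^*)\ge0$.

Let $s$ be congested. By Lemma 9, either $s=1$ or $\chi(s)\le0$. In case (A), this forces $s=1$, which minimizes $\psi$. In case (B), we also know that either $s=0$ or $\chi(s)\ge\chi(s^*)\ge0$. Thus $\psi$ is nonincreasing on $[0,s]$ and nondecreasing on $[s,1]$, so $s$ again minimizes $\psi$.

*Step 2: The idle time is $O(\sqrt n)$.* Fix $\varepsilon\in(0,(z-1)/2)$, and let $m$ be the last index with $\bar w_m\le\varepsilon T$. By (4), the workloads $W_{m+1},\dots,W_{n+1}$ are all positive except with exponentially small probability. Also, $\sum_{l=m}^np_l\ge\bar w_{n+1}-\bar w_m$. For large $n$, it follows that
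$$\sum_{k\ge m}\iota_k=o(1),\qquad \lambda_m\ge\pi_m\ge(z-1)T/3 .$$

We claim that, with $C$ independent of $\varepsilon$,
$$\lambda_j-\lambda_{j-1}\le C(\varepsilon+\lambda_j/T),\qquad 1\le j\le m .$$
In case (B), this follows from (8), because $p'\ge0$ and $\Phi_j\ge-\beta$. In case (A), Lemma 9 shows that a patient with $\bar w_j>\varepsilon T$ is booked at $T$, after which $\bar w$ cannot decrease. Hence $\bar w_j\le\varepsilon T$ for all $j\le m$, and the claim follows from (4), (7), and (8).

Gronwall's inequality now gives $\lambda_m\le C(\lambda_k+\varepsilon T)$ for $0\le k\le m$. Taking $\varepsilon$ small yields $\lambda_k\ge cT$ for these $k$. Lemma 2 with $\eta=n^{-1/2}$ and $\pi_k\le n+\gamma$ gives $\sum_k\lambda_k\iota_k\le Cn^{3/2}$. Therefore $\sum_k\iota_k=O(\sqrt n)$.

*Step 3: The lower bound is attained.* Apply Lemma 5 with $\tau=1$ and $\theta=\min\psi>0$. Then $h\le z$, with equality at congested points, so $\zeta=z$. By Step 2 and (4),
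$$E_2\le\frac CT\sum_k\iota_k+\frac12\,\mathbb E\big(1+W_{n+1}/T-z\big)^2\to0 .$$

To bound $E_1$, fix $\varepsilon>0$. By compactness, $h(s_j)=z-o(1)$ uniformly over patients with $\bar w_j>\varepsilon T$. These patients contribute $o(1)$.

For the others, note that $h$ is increasing in case (A), and concave with a maximum at $s^*$ in case (B). Thus $H=h$ on $[0,s^*]$. Since $H$ and $h$ are Lipschitz and $s_j\le s^*+o(1)$,
$$H(y)-h(s_j)\le C(W_j+Y_j)/T+o(1)\qquad\text{for }y\in J_j .$$
Patients with $\bar w_j\le\varepsilon T$ therefore contribute at most $C\varepsilon+o(1)$.

Hence $E_1\to0$, and Lemma 5 gives $f\le f^*+o(T^2)$. Finally, $\bar w_{j+1}\le\bar w_j+1$ and $z>1$, so order $T$ patients have waits of order $T$. Thus $f\ge cT^2$ and $f/f^*\to1$.

### 5.3. Sessions with Short Overtime

Suppose that $z=1$. Now $\chi>0$ on $[0,1]$ in case (B) as well, because $\chi(1)=\phi(1)$. Patients booked at $T$ have $\bar w_j\le\bar w_{n+1}=o(T)$. Lemma 9 and (4) therefore give
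$$\max_jw_j=o(T). \tag{12}$$

*Step 1: The idle time is of order $T$.* Suppose that $\sum_k\iota_k=o(T)$ along a subsequence. By (2) and (12), every gap is then $o(T)$. Write
$$n=\sum_{k=1}^n\phi(s_k)p_k=\sum_{k=1}^n\phi(s_k)(x_k-\iota_k+w_{k+1}-w_k).$$
The terms in $x_k$ form a Riemann sum equal to $\kappa T+o(T)$. The other terms total $o(T)$, by summation by parts and (12). This contradicts $\nu\ne\kappa$. So $\sum_k\iota_k\ge cT$ along our sequence. In the rest of this subsection, constants may depend on the sequence.

*Step 2: The prices are bounded.* Let $\Lambda=\max_k\lambda_k$. Splitting the workload into the remaining work of individual patients gives
$$W_l=\sum_{k<l}\big(Y_k-(r_l-B_k)^+\big)^+ .$$
Since $Y_k$ is independent of $B_k$, Assumption 1 yields
$$w_l\le K\sum_{k<l}\mathbb P(B_k+Y_k>r_l).$$
The event in this sum implies $W_{k+1},\dots,W_l>0$.

Fix $\varepsilon>0$. If $l-k>\varepsilon T$, then $r_l-r_k\ge a\varepsilon T-\bar w_l$, so the event is exponentially unlikely by (4) and (12). Summing over $l$, we obtain for $0\le i<j\le n$
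$$\sum_{l=i+1}^jw_l\le C\sum_{k=i+1}^j\lambda_k+C\varepsilon T\Lambda+o(1).$$
By (7) and (8),
$$|\lambda_j-\lambda_i|\le\frac CT\sum_{k=i+1}^j\lambda_k+C\varepsilon\Lambda+C,$$
with $C$ independent of $\varepsilon$.

Apply Gronwall's inequality in both directions from an index that minimizes $\lambda_k$. For small $\varepsilon$, this gives $\Lambda\le C(1+\min_k\lambda_k)$. Step 1 and Lemma 2 give $cT\min_k\lambda_k\le\eta n\Lambda+Cn/\eta$. A small fixed $\eta$ now yields $\Lambda\le C$.

*Step 3: The queue is uniformly stable.* Take any $m$ consecutive patients and delete all others. Their waiting cost is convex in their gaps. Its partial derivatives are at least $-\pi_k\ge-\Lambda$, because deletion only lowers workloads. Lengthening every gap by 2, with $\mathbf p$ fixed, makes this cost at most $Cm$. By convexity, the expected waits before the lengthening sum to at most $C_1m$, where $C_1$ does not depend on $m$.

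The continuous functions $\omega_l(p,p)$ increase to infinity with $l$. We can thus choose $l$ and $\delta\in(0,1)$ such that $\omega_l(p+3\delta,p)>2C_1$ for all $p$ in the range of $q$. Next fix $m\ge2l$ with $(p+2\delta)m/(m-l)\le p+3\delta$ for all such $p$.

Let $p$ be the least show-up probability of the $m$ patients, and let $L$ be the sum of the $m$ gaps that follow them. Lemma 3 forces $L>(p+2\delta)m$. Either $L\ge2m$, or the $m$ probabilities differ by $o(1)$. In both cases $L\ge\sum p_k+\delta m$ for large $n$. Consequently,
$$\sum_{k=i}^{j-1}(x_k-p_k)\ge\delta(j-i)-C,\qquad1\le i\le j\le n+1. \tag{13}$$

Chernoff's bound now gives
$$\mathbb P\Big(\sum_{k=i}^{j-1}(Y_k-x_k)>t\Big)\le Ce^{-c(j-i)-ct},\qquad t\ge0,$$
also when one attendance indicator is fixed. This has three consequences.

First, the $W_j$ have uniformly exponential tails. Hence $w_j$ and $\Phi_j$ are bounded, and $|\lambda_j-\lambda_{j-1}|\le C/T$.

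Second, $\mathbb P(W_{k+1},\dots,W_l>0)\le C\min(e^{-c(l-k)},e^{-cx_k})$. Summing over $l$ bounds $\pi_k$ from above, and the term $l=k+1$ bounds it from below. Thus
$$\lambda_k\le Ce^{-cx_k}\ \text{ if }x_k>0,\qquad \lambda_k\ge c\,\mathbb P(U>x_k)\ \text{ if }k\ge1. \tag{14}$$

Third, each of $w_j,\pi_j,D_j,\Phi_j$ is within $Ce^{-cR}$ of a continuous function of $(x_k,p_k)_{|k-j|\le R}$. That function is obtained by deleting the more distant patients. These quantities therefore extend continuously, in the product topology, to two-sided infinite sequences that satisfy (13).

*Step 4: The schedule is locally equally spaced.* Suppose that $j/T\to u\in(0,\nu)$, $\lambda_j\to\lambda>0$, and $p_j\to p$. We claim that, with $X=X(\lambda,p)$,
$$x_j\to X,\qquad w_j\to\omega(X,p),\qquad \Phi_j\to g_p(X,p). \tag{15}$$

For each fixed $k$, we have $\lambda_{j+k}\to\lambda$. By (14), $x_{j+k}$ is eventually at most a constant $C_\lambda$, and so $p_{j+k}\to p$. Let $\mathcal L$ be the set of sequences in $[0,C_\lambda]^{\mathbb Z}$ that satisfy (13) with $p_k\equiv p$ and obey
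$$x_k>0\quad\Longrightarrow\quad\pi_k=\lambda\ \text{ and }\ D_k\ge p\ge D_{k+1}.$$
This set is compact and shift invariant. By (8) and (9), it contains every subsequential limit of $(x_{j+k})_{k\in\mathbb Z}$. We show that its only element is the constant sequence $X$.

For a sequence in $\mathcal L$, independence of past and future work gives
$$D_k=p\;\mathbb P\big(S_i\le r_k-r_{k-i}\ \text{for all }i\ge1\big)\sum_{l\ge0}\mathbb P\big(S_i>r_{k+i}-r_k\ \text{for }1\le i\le l\big).$$
Both factors are nonincreasing in the offsets $r_{k+i}-r_k$, $i\in\mathbb Z$. This leads to a strict comparison:

$(*)$ If every offset at $k'$ is at most the corresponding offset at $k$, and $x_{k'-1}>x_{k-1}$, then $D_{k'}>D_k$.

Indeed, consider the event that the first step of the walk lies in $(x_{k-1},x_{k'-1}]$ and the next $R$ steps are zero. It has positive probability and violates the first constraint at $k$. Given this event, all constraints in the first factor at $k'$ hold with probability at least $1-Ce^{-cR}$, by (13). The first factor is therefore strictly larger at $k'$.

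Suppose that some gap is zero. Runs of zero gaps are finite by (13), so there are $k'<k$ with $r_{k'}=r_k$, $x_{k'-1}>0$, and $x_k>0$. Then $(*)$ gives $D_{k'}>D_k\ge p\ge D_{k'}$, a contradiction. Thus every sequence in $\mathcal L$ has positive gaps, with $D_k=p$ and $\pi_k=\lambda$ for all $k$.

Choose a sequence in $\mathcal L$ with the largest $x_0$. The offsets at 1 minus those at 0 equal $x_i-x_0\le0$. Since $D_1=D_0$, comparison $(*)$ forces $x_{-1}=x_0$. Repeating the argument gives $x_k=x_0$ for all $k\le0$. By shifting and taking a limit, we find that the constant sequence with this value belongs to $\mathcal L$. The same holds for the smallest $x_0$.

For a constant sequence $x$, shift invariance gives
$$\omega_x=\sum_{k<0}\frac{\partial w_0}{\partial x_k}=\sum_{l>0}\frac{\partial w_l}{\partial x_0},$$
and likewise for $\omega_p$. The series converge geometrically by Step 3. Hence $\pi_0=-g_x(x,p)$ and $\Phi_0=g_p(x,p)$. As $\pi_0=\lambda$, the largest and smallest values of $x_0$ both equal $X$. This proves (15).

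*Step 5: The prices certify optimality.* By the theorems of Arzelà–Ascoli and Helly, we may assume that $\lambda_{\lfloor uT\rfloor}\to\lambda(u)$ uniformly and $s_{\lfloor uT\rfloor}\to\rho(u)$ pointwise on $[0,\nu]$. Here $\lambda$ is Lipschitz and $\rho$ is nondecreasing.

Let $\mathcal O=\{u\in(0,\nu):\lambda(u)>0\}$. For any $R$, at most $T/R$ gaps exceed $R$, so (14) shows that $\mathcal O$ has full measure. On $\mathcal O$, (8), (14), (15), and bounded convergence give
$$\rho'=X(\lambda,q(\rho)),\qquad \lambda'=-q'(\rho)\,g_p(\rho',q(\rho)).$$
By (10),
$$\frac d{du}G(\lambda,q(\rho))=\rho'\lambda'+g_p\,q'(\rho)\rho'=0 .$$
Thus $G(\lambda,q(\rho))$ equals a constant $\theta$ on each component $(u_1,u_2)$ of $\mathcal O$.

If $q$ is nonincreasing, then $\lambda(u_1)>0$. Otherwise, for $u$ in the component, we would have
$$\theta=-\beta q(\rho(u_1+))\le-\beta q(\rho(u))<G(\lambda(u),q(\rho(u)))=\theta .$$
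So every component starts at 0, which means that $\mathcal O=(0,\nu)$ and $\lambda(0)>0$. If $q$ is nondecreasing, the symmetric argument gives $\mathcal O=(0,\nu)$ and $\lambda(\nu)>0$.

Let $s_-=\rho(0+)$ and $s_+=\rho(\nu-)$. By (14), $\lambda(0)>0$ implies $s_-=0$, and $\lambda(\nu)>0$ implies $s_+=1$. Define $\mu=\lambda\circ\rho^{-1}$ between $s_-$ and $s_+$, and $\mu=0$ outside. This function is continuous on $[0,1]$, and $G(\mu,q)=\theta$ on $[s_-,s_+]$.

If $s<s_-$, then $\lambda(0)=0$, so $q$ is nondecreasing and
$$G(0,q(s))=-\beta q(s)\ge-\beta q(s_-)=\theta .$$
The case $s>s_+$ is symmetric. Thus Lemma 4 applies. By (15) and bounded convergence,
$$\frac fT\to\beta+\int_0^\nu g(\rho',q(\rho))\,du=\beta+\int_0^\nu(\theta-\lambda\rho')\,du=\beta+\theta\nu-\int_0^1\mu\le\liminf\frac{f^*}T .$$
Since $f^*\ge cn$, we conclude that $f/f^*\to1$. This proves that (iii) implies (i).

### 5.4. Construction of Poor Local Minima

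If (iii) fails, then at least one of the following holds:

- (V) There is $\tau\in(0,1)$ such that $q$ exceeds $q(\tau)$ somewhere on each side of $\tau$.
- (W) There are $t_1<t_2$ with $\phi'(t_1)<\min\{0,\phi'(t_2)\}$.

Indeed, if $q$ is nondecreasing, then $\phi$ is not concave, and (W) holds. Otherwise $q'$ takes both signs. A positive value followed by a negative one gives (W), and the reverse order gives (V).

In each case we confine all patients to one side of a time $\tau T$ and minimize $f$. We show that nobody is then booked at $\tau T$, so the confined minimizer is a local minimum of the original problem.

**Case (V).** Name the intervals $[0,\tau]$ and $[\tau,1]$ as $\mathcal I$ and $\mathcal I'$ so that $\max_{\mathcal I}q\le\max_{\mathcal I'}q$. Choose $\eta>0$ and an interval $\mathcal J\subset\mathcal I$ of positive length on which $q\ge q(\tau)+\eta$. Let $\mathbf r$ minimize $f$ subject to $s_j\in\mathcal I$ for all $j$. We take $\nu$ small. In particular, $\nu<\kappa$, and equal spacing in $\mathcal I$ shows that $f(\mathbf r)=O(T)$.

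*Local minimality.* Suppose that a patient is booked at $\tau T$. Deleting this patient raises the cost by at most $\beta q(\tau)$.

Consider the $n$ points formed by the remaining appointments and by $T$. By the Hardy–Littlewood maximal inequality, the set of $t$ for which some interval $[t-R,t+R]$ contains more than $\varepsilon R$ of these points has measure at most $Cn/\varepsilon$, with $C$ absolute. For $\nu<\varepsilon|\mathcal J|/C$, there is therefore a time $t\in T\mathcal J$ whose $i$th nearest point is at distance at least $i/\varepsilon$, for every $i$.

Rebook the patient at $t$. If the patient attends, all extra waiting and overtime arise in the busy period that contains $t$. There is none unless this period contains one of the $n$ points. If it does, let $i$ be the largest rank of such a point. The length of the period is then at least $i/\varepsilon$. It is also at most a sum $\Sigma_i$ of $i+1$ service times, attached to the new patient and to the $i$ nearest points. Hence the new patient has
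$$\Phi+\beta\le\sum_{i\ge1}(i+1+\gamma)\,\mathbb E[\Sigma_i;\ \Sigma_i\ge i/\varepsilon].$$
The right side is less than $\beta\eta$ for small $\varepsilon$. The move then lowers the cost, a contradiction.

*Suboptimality.* Let $s'\ne\tau$ maximize $q$ on $\mathcal I'$, and assume also that $\nu<|s'-\tau|/4$. For small $\delta>0$, delete $\lfloor\delta T\rfloor$ of the patients in (11). This changes the cost by at most $\beta q(s')-ac_0$ per deleted patient.

Rebook them with gaps $\delta^{-1/2}$ in a subinterval of the session that has length $\sqrt\delta\,T$ and contains $s'T$. The two groups interact only if the total work exceeds $|s'-\tau|T/2$, which is exponentially unlikely. Each rebooked patient adds at most
$$-\beta q(s')+C\sqrt\delta+\omega(\delta^{-1/2},\max q),$$
and together they add $O(1)$ expected overtime. For small $\delta$, the net saving is at least $cT$. Since $f(\mathbf r)=O(T)$, we obtain $\liminf R^{\rm loc}_n>1$.

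**Case (W).** Write $h_\theta(s)=s+\theta\phi(s)$. Choose $\theta_1>0$ with $h'_{\theta_1}(t_1)<0<h'_{\theta_1}(t_2)$, and let $\tau\in(t_1,t_2)$ minimize $h_{\theta_1}$ on $[t_1,t_2]$.

The values of $\theta$ with $h_\theta(\tau)<\max_{[0,\tau]}h_\theta$ form an interval $(\theta_0,\infty)$, where $0<\theta_0<\theta_1$. The difference $h_\theta(t_2)-h_\theta(\tau)$ is affine in $\theta$ and positive at 0 and at $\theta_1$, so it is positive at $\theta_0$. For $\theta$ slightly above $\theta_0$, the quantities of Section 4.3 therefore satisfy
$$h(\tau)<\zeta<h(t_2). \tag{16}$$

For $y\in[0,\zeta]$, let $\sigma(y)$ be the smallest maximizer of $h$ on $[0,\min(y,\tau)]$. Put $\hat s=\sigma(\tau)$, so that $q(\hat s)(\zeta-\hat s)=\theta$, and set
$$\nu=\int_0^\zeta\phi(\sigma(y))\,dy .$$
As $\theta$ increases, $\zeta$ increases strictly and $\phi(\sigma(y))$ does not decrease. We can thus choose $\theta$ so that $\nu\ne\kappa$.

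Let $\mathbf r$ minimize $f$ subject to $r_n\le\tau T$. Since $\int_0^\zeta(y-\sigma(y))\,dy=\theta\nu-V$, Lemmas 5 and 6 give $f(\mathbf r)/T^2\to\theta\nu-V$ and $E_2\to0$.

*Local minimality.* Suppose that $r_n=\tau T$ for infinitely many $n$. Then
$$E_2\ge\tfrac12\,\mathbb E\big((B_n+Y_n)/T-\zeta\big)^2,$$
so $w_n/T\to\zeta-\tau$ and $\bar Z/T\to\zeta$. Move patient $n$ to $\hat sT$, which raises $\bar Z$ by at most 1. By Lemma 1, the cost changes by at most
$$T\big[\theta-q(\tau)(\zeta-\tau)\big]+o(T).$$
This is negative by (16), a contradiction.

*Suboptimality.* At the infimum of $\{s>\tau:h(s)>\zeta\}$, we have $h=\zeta$, so this infimum is less than $\zeta$. Choose $s'\in(\tau,1]$ with $s'<\zeta<h(s')$.

For small $\varepsilon>0$, keep $\sigma$ on $[0,\zeta-\varepsilon]$, and continue it with the value $s'$ for a length $\varepsilon\phi(\hat s)/\phi(s')$. This preserves $\int\phi(\sigma)$ and changes $\int(y-\sigma)$ by
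$$\varepsilon\phi(\hat s)\big[q(s')(\zeta-s')-\theta\big]+O(\varepsilon^2)<0 .$$
Lemma 6, applied without the confinement, gives $\limsup f^*/T^2<\theta\nu-V$. Hence $\liminf R_n^{\rm loc}>1$. This completes the proof of Theorem 8. □

**Remark 1.** Condition (iii) involves neither the cost rates nor the service distribution. It fails for every nonmonotone curve. It also fails for every strictly increasing linear curve, however small its slope, because the reciprocal is strictly convex.

## 6. Lower Bounds for Local Search and Multistart

### 6.1. The Size of the Loss

**Theorem 10.** *Under Assumption 1, $R_n^{\rm stat}=O(n)$ at every booking level, and $R_n^{\rm stat}=O(1)$ if $\nu>\kappa$. If $\nu q'(0)>1$ and $\nu<\kappa$, then booking every patient at time 0 is a strict local minimum for large $n$, and it costs $\Theta(n)$ times the optimum.*

**Proof.** The upper bounds follow from Proposition 7. At $\mathbf r=\mathbf 0$, Lemma 1 gives $\Phi_j=\Phi_n\ge(n-1)q(0)-\beta$ for every $j$. By (6),
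$$\partial f/\partial r_j\ge q(0)\big(\nu q'(0)-1\big)-o(1)>0 .$$
Thus $\mathbf 0$ is a strict local minimum. It costs at least $q(0)^2n(n-1)/2$, whereas $f^*=\Theta(n)$. □

**Remark 2.** HKG's basic experiment has $\nu=2$ and show-up probabilities between 0.1 and 0.9. For $q(s)=0.1+0.8s$, Theorem 10 applies when $1.25<\nu<1.25\ln9\approx2.75$. For the concave curve $q(s)=0.1+3.2s(1-s)$, it applies when $0.3125<\nu<\kappa\approx2.08$. Both ranges contain 2.

### 6.2. Random Restarts

HKG work with the gaps $(x_0,\dots,x_{n-1})$ in the simplex $\mathcal X=\{\mathbf x\ge0:\sum_{k<n}x_k\le T\}$. With exact gradients, their candidate points have the form $\Pi_{\mathcal X}(\mathbf x-t\nabla_{\mathbf x}f)$, where $\Pi$ is Euclidean projection and $t\ge0$. We call this a *gap step*. An *arrival-time step* is the analogous projected step in the variables $\mathbf r$. The step size $t$ may be chosen arbitrarily at each iteration.

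**Theorem 11.** *Suppose that Assumption 1 holds, $n$ is large, and the starting point is uniform on the feasible set. Each of the following holds with probability at least $1-2e^{-cn}$.*

(i) *Let $q(s)=0.1+0.8s$ and $\nu=6$. Every point reachable by gap steps costs more than $1.25f^*$.*

(ii) *Let $\nu=20$, and let $q$ be any curve that equals $0.5+0.8s$ on $[0,1/2]$ and has $\kappa>20$. Every point reachable by arrival-time steps costs at least $cnf^*$.*

*In either case, $e^{\Omega(n)}$ such starts are needed to do better with constant probability.*

**Proof.** A uniform start consists of the order statistics of $n$ uniform points in $[0,T]$. Fix a small $\varepsilon>0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-n\varepsilon^2/2}$ the start lies in
$$\mathcal D=\{\mathbf x\in\mathcal X:\ r_j-r_i\le(j-i)/\nu+\varepsilon T\ \text{ for all }0\le i<j\le n\}.$$

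We first prove (i), by showing that $\nabla_{\mathbf x}f$ is positive throughout $\mathcal D$. Terms of order $o(1)$ are absorbed into $O(\varepsilon)$. On $\mathcal D$, we have $s_i\ge s_j-\varepsilon-(j-i)/(6T)$ for $0\le i\le j$. Hence $T^{-1}\sum_{i<j}s_i\ge3s_j^2-O(\varepsilon)$, and
$$\frac1T\sum_{i=1}^{j-1}p_i\ge\frac{0.1j}T+2.4s_j^2-O(\varepsilon),\qquad \frac1T\sum_{i=1}^np_i\ge0.6+2.4s_j^2-O(\varepsilon).$$

Since $2.4s^2-s\ge-5/48$, every patient $l$ with $1.1T\le l\le n$ has $\bar w_l\ge0.005T$. Let $j\ge1.1T$. By (4), applied with patient $j$ absent, $\xi_{jn}=0$ except with exponentially small probability. Formula (5) then gives $\Phi_j\ge\sum_{i=1}^np_i-r_j-O(1)$. By (6),
$$\frac{\partial f}{\partial r_j}\ge0.8\,(0.6+2.4s_j^2-s_j)-0.1-0.8s_j-O(\varepsilon)\ge\frac7{150}-O(\varepsilon).$$
For small $\varepsilon$, these derivatives sum to more than $0.22T$.

For $j<1.1T$, we have
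$$\frac{\partial f}{\partial r_j}\ge-p_j-o(1)\ge-0.1-\frac{0.8j}{6T}-O(\varepsilon).$$
These negative lower bounds sum to more than $-0.2T$. Consequently,
$$\frac{\partial f}{\partial x_k}=\sum_{j>k}\frac{\partial f}{\partial r_j}\ge0.04\qquad\text{on }\mathcal D,\quad k=0,\dots,n-1 .$$

A gap step from $\mathbf x\in\mathcal D$ therefore leads to $(\mathbf x-t\nabla_{\mathbf x}f)^+\le\mathbf x$. The set $\mathcal D$ is closed under shortening gaps, so all iterates remain in it. For the same reason, every point of $\mathcal D$ costs at least $f(\mathbf 0)=(0.6^2/2+o(1))T^2$.

Now apply Lemma 6 with $\sigma(y)=0$ on $[0,0.535]$ and $\sigma(y)=y$ on $(0.535,1]$. This choice is admissible, because
$$\int_0^1\phi(\sigma(y))\,dy=5.35+1.25\ln(0.9/0.528)>6 .$$
Thus $f^*\le(0.535^2/2+o(1))T^2$. Statement (i) follows from $(0.6/0.535)^2>1.257$.

We next prove (ii). Let $k=\lceil0.4n\rceil\ge8T$. Every start in $\mathcal D$ has $r_k\le T/2$. For any schedule with $r_k\le T/2$ and any $j\le k$, we have $w_j\ge(j-1-T)/2$. Such a schedule costs $\Omega(n^2)$, whereas $f^*=\Theta(n)$ by Proposition 7. It remains to show that $r_k$ cannot increase.

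By (6) and (7),
$$\partial f/\partial r_j\ge0.4(j-1)/T-1.3-o(1),\qquad j\le k .$$
The average of these derivatives over any range $i\le j\le k$ is at least $0.3-o(1)$.

Let $\mathbf y=\mathbf r-t\nabla_{\mathbf r}f$. Its projection is its isotonic regression, clipped to $[0,T]$. The $k$th coordinate of the isotonic regression is
$$\min_{l\ge k}\ \max_{i\le k}\ \frac{y_i+\dots+y_l}{l-i+1}$$
(Robertson et al. 1988). Taking $l=k$ shows that this is at most $r_k$.

The final assertion of the theorem follows from a union bound over the starts. □

**Remark 3.** The proof of (i) uses only the signs of the gradient. It therefore also covers any run with sampled gradients in which the estimated signs are correct. It does not cover runs in which noise reverses those signs.

## 7. Conclusions

For long sessions under Assumption 1, the shape of the show-up curve decides whether stationarity implies near-optimality at all noncritical booking levels. If the curve is nonincreasing, or nondecreasing with a concave reciprocal, every stationary point is asymptotically optimal, and restarts bring no gain to leading order. For every other curve, local optimality alone cannot give such a guarantee. The loss can grow linearly with the number of patients, and uniform restarts can fail with overwhelming probability.

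These results are asymptotic, so they do not conflict with HKG's experiments on at most 16 patients. They leave open the critical level $\nu=\kappa$. They also do not cover the log-normal and beta service times in those experiments, which fall outside Assumption 1. Finally, the multistart examples use heavy overbooking. Whether gap steps from random starts can lose an unbounded factor remains open.
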